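\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Reg}{\mathcal{R}_{\mathrm{PS}}}
\newcommand{\bE}{\mathbf{E}}

\begin{document}
\title{Secure Integrated Sensing and Communication with Noisy Feedback: Exact Regions for Degraded Channels with One-Sided Echoes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies secure integrated sensing and communication (ISAC) over finite memoryless channels with transmitter actions, without assuming perfect output feedback. We give the exact single-letter secrecy-distortion region of physically-degraded and reversely-physically-degraded channels when the feedback is one-sided. This class contains every noisy echo of the legitimate receiver's observation, every noisy echo of the eavesdropper's observation, action-controlled switching between the two, and perfect output feedback. For arbitrary channels and feedback, the same formula is an outer bound that is achievable up to an explicit loss in the secret rate. A second exact region holds when the legitimate receiver is less noisy than the eavesdropper with respect to the input and the feedback jointly. Both partial and full secrecy are treated. In a binary example solved in closed form, the secrecy capacity exceeds $0.31$ bit, while the generalized-feedback lower bound of Bassi, Piantanida, and Shamai is at most $0.25$ bit.
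\end{abstract}

\section{Introduction}
An integrated sensing and communication (ISAC) transmitter uses one waveform to carry data and to probe its surroundings \cite{AKWC}. A probed target can listen to the data, so confidentiality is a concern. The echoes used for sensing can help, because they give the transmitter randomness that is correlated with what the legitimate receiver sees.

G\"unl\"u, Bloch, Schaefer, and Yener \cite{GBSY} modeled secure ISAC as a state-dependent wiretap channel with feedback. Welling, G\"unl\"u, and Yener \cite{WGY} added transmitter actions and found the secrecy-distortion regions of physically- and reversely-physically-degraded channels. Like the earlier theorem of Ahlswede and Cai \cite{AC}, these characterizations need perfect output feedback: the key is extracted from a sequence that both legitimate terminals know exactly. Echoes are noisy, and the recent survey \cite{Survey} lists generalized feedback among the open directions.

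The closest work on noisy feedback is that of Bassi, Piantanida, and Shamai \cite{BPS}, who give a lower bound on the secrecy capacity with generalized feedback. Their upper bounds and new capacity results concern parallel sources, where the signal fed back is independent of the channel's input and noise. The same independence is assumed in the source-and-channel models of \cite{KDW,PER}. It does not hold for an echo, whose law depends on inputs that may in turn depend on earlier echoes.

In this paper, we extend the characterizations of \cite{WGY} from perfect feedback to \emph{one-sided} feedback (Definition~\ref{def:onesided}), with no restriction on the noise level. The four regions of \cite{WGY} are special cases. With noise, the transmitter must spend rate to describe the echo before it can serve as a key. Our converse shows that every adaptive code pays this price. Our scheme hashes the transmitted indices and the echo descriptions together into one key. It can strictly outperform the scheme of \cite{BPS}, which adds a feedback key to a wiretap code. We do not determine the region for all feedback laws. In general we bound it to within an explicit gap, and we show that the formula can fail if the feedback is not one-sided.

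Several ingredients are borrowed. Key generation from a Wyner--Ziv description \cite{WZ} appears in \cite{CN} and, for feedback, in \cite{BPS}. Khisti, Diggavi, and Wornell \cite{KDW} extract a single key from both source and channel uncertainty. Using a key to encrypt later blocks follows \cite{AC,GBSY}. The converse combines the telescoping arguments of \cite{GP} and \cite{CK78}. A similar description cost arises in causal state communication \cite{CKM} and in \cite[Theorem~3]{BPS}. The estimators are those of \cite{AKWC}.

Section~\ref{sec:def} defines the model. Section~\ref{sec:ps} states the results under partial secrecy, and Section~\ref{sec:fs} specializes them to full secrecy. Section~\ref{sec:ex} evaluates a binary example. Complete proofs are in the appendices.

\section{Problem Definition}\label{sec:def}
In each channel use, the transmitter chooses an action $A$ and an input $X$, and afterwards observes the feedback $Z$. The legitimate receiver observes an output $Y_1$ and a state $S_1$. The eavesdropper observes $Y_2$ and $S_2$. We abbreviate
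\begin{equation}
W=(A,X),\qquad B=(Y_1,S_1),\qquad E=(Y_2,S_2).
\end{equation}
The channel is memoryless with an arbitrary law $P_{BEZ|W}$. The model of \cite{WGY} is the case $P_{S_1S_2|A}P_{Y_1Y_2Z|S_1S_2X}$, and its theorems assume $Z=(Y_1,Y_2)$. All alphabets are finite, logarithms are binary, rates are nonnegative, and $[a]^+=\max\{a,0\}$.

The message $M=(M_1,M_2)$ is uniform on $\mathcal M_1\times\mathcal M_2$. As in \cite{WGY}, the action and channel encoders may randomize. Thus $W_i$ is a function of $(M,\Omega,Z^{i-1})$, where $\Omega$ is private randomness independent of $M$. Without loss of generality $\Omega$ is finite. The decoder computes $\widehat M$ from $B^n$, and the estimators compute $\widehat S_1^n,\widehat S_2^n$ from $(W^n,Z^n)$. The distortion measures $d_1,d_2$ are nonnegative and bounded.

\begin{definition}\label{def:ach}
A tuple $(R_1,R_2,D_1,D_2)$ is \emph{achievable} under partial secrecy if for every $\delta>0$ some code of some length $n$ satisfies, for $j=1,2$,
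\begin{align}
&\tfrac1n\log|\mathcal M_j|\ge R_j-\delta &&\text{(rate)}\\
&\Pr[\widehat M\ne M]\le\delta &&\text{(reliability)}\\
&I(M_2;E^n)\le\delta &&\text{(strong secrecy)}\\
&\tfrac1n\textstyle\sum_{i=1}^n\mathbb E[d_j(S_{j,i},\widehat S_{j,i})]\le D_j+\delta &&\text{(distortion).}
\end{align}
The closure of the set of achievable tuples is denoted by $\Reg$. \hfill$\lozenge$
\end{definition}

\begin{definition}\label{def:deg}
The channel is \emph{physically-degraded} if $P_{BE|W}=P_{B|W}P_{E|B}$, and \emph{reversely-physically-degraded} if $P_{BE|W}=P_{E|W}P_{B|E}$. \hfill$\lozenge$
\end{definition}

The degraded channels of \cite{WGY} satisfy these conditions. The next definition concerns the feedback. Call $C$ a \emph{common variable} if $C=\phi(W,Z)=\psi(W,B)$ with probability one under every input, for some functions $\phi,\psi$. A constant is always a common variable. In information quantities, conditioning on $w,c$ means conditioning on $W=w$, $C=c$.

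\begin{definition}\label{def:onesided}
The feedback is \emph{one-sided} if there is a common variable $C$ such that every $(w,c)$ with $P_{C|W}(c|w)>0$ satisfies
\begin{equation}\label{eq:onesided}
I(Z;E|B,w,c)=0\qquad\text{or}\qquad I(Z;B|E,w,c)=0 .
\end{equation}
Which alternative holds may depend on $(w,c)$. \hfill$\lozenge$
\end{definition}

\begin{remark}\label{rem:class}
With $C$ constant, the definition covers any echo $P_{Z|WBE}=P_{Z|WB}$ from the legitimate receiver and any echo $P_{Z|WBE}=P_{Z|WE}$ from the eavesdropper. It also covers a beam that the action steers to one or the other. With $C=Y_1$, it covers $Z=(Y_1,Z_2)$ for any noisy version $Z_2$ of $(W,E)$. In particular, perfect output feedback is one-sided.
\end{remark}

\section{ISAC with Noisy Feedback Under Partial Secrecy}\label{sec:ps}
All single-letter quantities below are evaluated under
\begin{equation}\label{eq:joint}
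P_{WBEZU}=P_W\,P_{BEZ|W}\,P_{U|WZ}.
\end{equation}
The least distortion attainable with input $w$ is
\begin{equation}\label{eq:cost}
d_j^*(w)=\sum_z\min_{\hat s}\sum_{s}P_{S_jZ|W}(s,z|w)\,d_j(s,\hat s),
\end{equation}
and the minimizers define a per-letter estimator $\hat s_j(w,z)$. The main result follows. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}[Degraded channels, one-sided feedback]\label{thm:main}
For a physically-degraded or reversely-physically-degraded channel with one-sided feedback, $\Reg$ is the union over all $P_WP_{U|WZ}$ of the tuples satisfying
\begin{align}
R_1+R_2&\le I(W;B)-I(U;Z|W,B),\label{eq:sum}\\
R_2&\le I(W,U;B|E),\label{eq:sec}\\
D_j&\ge\mathbb E[d_j^*(W)],\qquad j=1,2.\label{eq:dist}
\end{align}
It suffices to take $|\mathcal U|\le|\mathcal Z|+1$.
\end{theorem}

\begin{IEEEproof}[Proof Sketch]
Each block carries fresh data and a Wyner--Ziv description $U^n$ of the previous echo. The description takes rate $I(U;Z|W,B)$, which leaves \eqref{eq:sum} for the data. After many blocks, both terminals hash all data and descriptions into a key. A counting argument shows that, for a suitably modified $U$, the key can have the rate in \eqref{eq:sec}. This key encrypts $M_2$ in the next group of blocks. For the converse, the single choice $U_i=(M,\Omega,Z^{i-1},E^{i-1},B_{i+1}^n)$ yields both rate bounds.
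\end{IEEEproof}

\begin{remark}\label{rem:recover}
Let $Z=(Y_1,Y_2)$. Then $I(W,U;B|E)\le I(W,Z;B|E)=I(W,Y_1;B|E)$. The choice $U=Y_1$ attains this with $I(U;Z|W,B)=0$. The rate bounds become $R_1+R_2\le I(A,X;Y_1,S_1)$ and
\[
R_2\le H(Y_1,S_1|Y_2,S_2)-H(S_1|Y_1,Y_2,S_2,A,X).
\]
This is the region of \cite[Theorem~1]{WGY} with $V=(A,X)$, which maximizes both of its bounds. Under reverse degradation the last bound equals $H(Y_1|Y_2,S_2)$, as in \cite[Theorem~2]{WGY}. With noisy feedback, there is in general no single best $U$: a finer description raises \eqref{eq:sec} and lowers \eqref{eq:sum}.
\end{remark}

The next theorem, also proved in Appendix~\ref{app:main}, bounds the loss when the hypotheses of Theorem~\ref{thm:main} fail.

\begin{theorem}[Arbitrary channels and feedback]\label{thm:gap}
For every $P_{BEZ|W}$, each tuple in $\Reg$ satisfies \eqref{eq:sum}--\eqref{eq:dist} for some $P_WP_{U|WZ}$ with $|\mathcal U|\le|\mathcal Z|+1$. Conversely, if a tuple satisfies \eqref{eq:sum}--\eqref{eq:dist} and $C$ is any common variable, then $(R_1,[R_2-\Delta]^+,D_1,D_2)\in\Reg$, where
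\begin{equation}\label{eq:gap}
\Delta=\min\{I(W;E|B),I(W;B|E)\}+\sum_{w,c}P_{WC}(w,c)\min\{I(Z;E|B,w,c),I(Z;B|E,w,c)\}.
\end{equation}
\end{theorem}

A different hypothesis gives an exact region without degradedness or one-sidedness. Regard $P_{B|WZ}$ and $P_{E|WZ}$ as channels whose inputs are the pairs $(w,z)$ with $P_{Z|W}(z|w)>0$. We say that the legitimate receiver is \emph{jointly less noisy} if the first channel is less noisy than the second. That is, $I(T;B)\ge I(T;E)$ for every joint law of a finite variable $T$ and the input pair, where $T-(W,Z)-(B,E)$ is a Markov chain. The next result is proved in Appendix~\ref{app:ln}.

\begin{theorem}[Jointly less noisy]\label{thm:ln}
If the legitimate receiver is jointly less noisy, then $\Reg$ is the union over all $P_WP_{U|WZ}$ with $|\mathcal U|\le|\mathcal Z|+1$ of the tuples satisfying \eqref{eq:sum}, \eqref{eq:dist}, and
\begin{equation}\label{eq:ln}
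R_2\le I(W,U;B)-I(W,U;E).
\end{equation}
\end{theorem}

\begin{remark}
The feedback hypothesis cannot be deleted from Theorem~\ref{thm:main}. Let $|\mathcal X|=4$ and $Y_1=Y_2=X$. Let $S_1,S_2$ be independent fair bits, independent of $W$, and let $Z=S_1\oplus S_2$. This channel is physically-degraded. With $X$ uniform and $U=Z$, the bounds \eqref{eq:sum} and \eqref{eq:sec} allow $R_2=1$. However, $P_{B|WZ}=P_{E|WZ}$, so Theorem~\ref{thm:ln} forces $R_2=0$.
\end{remark}

\section{ISAC with Noisy Feedback Under Full Secrecy}\label{sec:fs}
Under full secrecy, $|\mathcal M_1|=1$ and the whole message is confidential. Fix $(D_1,D_2)$ such that some $P_W$ satisfies \eqref{eq:dist}. Let $C_s(D_1,D_2)$ be the supremum of the rates $R_2$ achievable in this case.

\begin{theorem}\label{thm:fs}
For a physically-degraded or reversely-physically-degraded channel with one-sided feedback,
\begin{equation}
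C_s(D_1,D_2)=\max\ \min\big\{I(W,U;B|E),\ I(W;B)-I(U;Z|W,B)\big\},
\end{equation}
where the maximum is over $P_WP_{U|WZ}$ satisfying \eqref{eq:dist} and $|\mathcal U|\le|\mathcal Z|+1$. If instead the legitimate receiver is jointly less noisy, the formula holds with $I(W,U;B)-I(W,U;E)$ as the first term.
\end{theorem}

\begin{IEEEproof}
A full-secrecy code is a partial-secrecy code with $R_1=0$. A partial-secrecy code becomes a full-secrecy code when $M_1$ is drawn from the transmitter's private randomness. Now apply Theorems~\ref{thm:main} and~\ref{thm:ln}.
\end{IEEEproof}

By Remark~\ref{rem:recover}, this contains \cite[Theorems~3 and~4]{WGY}. With constant states and actions, it gives the secrecy capacity of a physically-degraded wiretap channel whose legitimate output is fed back through an arbitrary discrete memoryless channel.

\section{Binary Secure ISAC Channels with a Steered Noisy Echo}\label{sec:ex}
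Let $X\in\{0,1\}$ and $A\in\{1,2\}$. The state $S_1$ is a fair bit independent of $W$, and $Y_1=S_1X$. Independently of these variables, the eavesdropper is blocked with probability $1/2$. If it is blocked, $(Y_2,S_2)=(0,\mathsf e)$, and otherwise $(Y_2,S_2)=(Y_1,S_1)$. The action selects whose echo is received:
\begin{equation}
Z=Y_A\oplus\Xi,\qquad \Xi\sim\mathrm{Bern}(\nu),\quad 0\le\nu\le\tfrac14,
\end{equation}
where $\Xi$ is independent noise. The transmitter estimates the bits $S_1$ and $1\{S_2=1\}$ under Hamming distortion. Write $H_b$ for the binary entropy function and $\beta*\nu=\beta(1-\nu)+(1-\beta)\nu$. Both lemmas of this section are proved in Appendix~\ref{app:ex}.

\begin{lemma}\label{lem:ex}
For this channel, $\Reg$ is the union, over $\beta\in[0,\frac12]$ and $p_1,p_2\ge0$ with $p=p_1+p_2\le1$, of the tuples satisfying
\begin{align}
R_1+R_2&\le\tfrac12H_b(p)-p_1\big(H_b(\beta*\nu)-H_b(\beta)\big),\label{eq:exsum}\\
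R_2&\le\tfrac14H_b(p)+\tfrac{p_1}{2}\big(1-H_b(\beta*\nu)\big),\label{eq:exsec}\\
D_1&\ge\tfrac12-\big(p_1+\tfrac{p_2}{2}\big)\big(\tfrac12-\nu\big),\qquad
D_2\ge\tfrac14-p_2\big(\tfrac14-\nu\big).\label{eq:exdist}
\end{align}
\end{lemma}

Take $\nu=1/6$ and drop the distortion constraints. For $p_1=1/2$, $p_2=0$, and $\beta=0.075$, the right sides of \eqref{eq:exsum} and \eqref{eq:exsec} are $0.315\ldots$ and $0.311\ldots$. Also, \eqref{eq:exsec} is at most $\frac14\max_p\{H_b(p)+0.7p\}=\frac14\log(1+2^{0.7})$. Hence $0.31<C_s<0.35$. The upper bound obtained by granting perfect feedback, as in \cite{GBSY,WGY}, is $1/2$. The known lower bound is also loose.

\begin{lemma}\label{lem:bps}
For $\nu=1/6$, every rate given by \cite[Theorem~1]{BPS} for this channel is at most $1/4$, the secrecy capacity without feedback.
\end{lemma}

\appendices
\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:gap}}\label{app:main}
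Under the hypotheses of Theorem~\ref{thm:main}, both terms of \eqref{eq:gap} vanish for every $P_W$. It therefore suffices to prove Theorem~\ref{thm:gap}. For a law \eqref{eq:joint}, put
\begin{align}
\sigma(U)&=I(W;B)-I(U;Z|W,B),\\
\kappa(U)&=[I(W;B)-I(W;E)]^++I(U;B|W)-I(U;E|W).
\end{align}
The Markov chain $U-(W,Z)-(B,E)$ gives
\begin{equation}\label{eq:id}
I(U;Z|W)=I(U;B|W)+I(U;Z|W,B)=I(U;E|W)+I(U;Z|W,E).
\end{equation}

\subsection{Achievability}
\begin{lemma}\label{lem:inner}
For every channel and every law \eqref{eq:joint}, $\Reg$ contains all tuples satisfying $R_1+R_2\le\sigma(U)$, $R_2\le[\kappa(U)]^+$, and \eqref{eq:dist}.
\end{lemma}

\begin{IEEEproof}
Write $\sigma=\sigma(U)$ and $\kappa=\kappa(U)$. If $R_1=R_2=0$, i.i.d.\ inputs and the estimators from \eqref{eq:cost} suffice. Otherwise, since $\Reg$ is closed, we may assume that $R_1+R_2<\sigma$ and that $R_2=0$ or $R_2<\kappa$. Choose $\gamma>0$ with $R_1+R_2<\sigma-3\gamma$ and, if $R_2>0$, with $R_2\le\kappa-6\gamma$. Set
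\[
R=\sigma-3\gamma,\qquad \rho=I(U;Z|W,B)+2\gamma,\qquad \rho'=[I(U;B|W)-\gamma]^+ .
\]
By \eqref{eq:id},
\begin{equation}\label{eq:rates}
R+\rho=I(W;B)-\gamma,\qquad \rho+\rho'\ge I(U;Z|W)+\gamma .
\end{equation}
We use robust typicality \cite[Chapter~2]{EK} with parameters $\epsilon''<\epsilon'<\epsilon$. They are chosen so small that the slack in each exponent below is at most $\gamma/2$. We ignore the rounding of bit lengths to integers. Fix an integer $N\ge\max\{1,\gamma^{-1}\log|\mathcal E|\}$. A \emph{frame} consists of $N+1$ blocks of length $n$. We first construct a code for one frame that conveys uniform data and produces a key, and then chain frames.

\emph{Code for one frame:}
Independently for each block $b$, draw codewords $w_b^n(j,l)$ i.i.d.\ from $P_W$, for $j\in[1:2^{nR}]$ and $l\in[1:2^{n\rho}]$. For each of them, draw a list of $2^{n(\rho+\rho')}$ conditionally independent sequences $u^n$ through the memoryless channel $P_{U|W}$. Index each list by $[1:2^{n\rho}]\times[1:2^{n\rho'}]$.

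The data $J=(J_1,\dots,J_N)$ consist of $nNR$ uniform bits. Set $L_0=J_{N+1}=1$. In block $b$, the transmitter sends $W^n=w_b^n(J_b,L_{b-1})$. If $b\le N$, it then picks the first sequence $U^n$ in the list of $W^n$ that is $\epsilon'$-typical with $(W^n,Z^n)$. Let $(L_b,L_b')$ be its index, or $(1,1)$ if there is none.

The receiver decodes $(J_b,L_{b-1})$ in each block by joint typicality. It then decodes $L_b'$ as the unique $l'$ for which the sequence with index $(L_b,l')$ is $\epsilon$-typical with $(W^n,B^n)$ of block $b$. If $\rho'=0$, this step is unnecessary. Let
\[
\Phi=(J_b,L_b,L_b')_{b=1}^N .
\]
Let $\mathcal G$ be the event that the receiver recovers $\Phi$ and that $(W^n,U^n,Z^n,B^n,E^n)$ is $\epsilon$-typical in every block $b\le N$.

\emph{Reliability:}
We show that $\Pr[\mathcal G^c]$, averaged over codebooks, is exponentially small in $n$. Consider block $b$.
\begin{enumerate}
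\item The pair $(J_b,L_{b-1})$ is independent of the codebook of block $b$. So $(W^n,Z^n,B^n)$ is i.i.d., and by Hoeffding's inequality it is $\epsilon''$-typical except with exponentially small probability. By \eqref{eq:rates} and the union bound, another input codeword is typical with $B^n$ with probability at most $2^{-n\gamma/2}$.
\item Given $\epsilon''$-typical $(W^n,Z^n)$, each list entry is $\epsilon'$-typical with them with some probability $q$. The joint typicality lemma gives $|\frac1n\log q+I(U;Z|W)|\le\gamma/2$ for large $n$. By \eqref{eq:rates}, no entry is typical with probability at most $\exp(-2^{n\gamma/2})$.
\item Given the codebooks, the past, and $(W^n,Z^n)$, the sequence $U^n$ is fixed and $(B^n,E^n)$ is drawn memorylessly from $P_{BE|WZ}=P_{BE|WZU}$. If $(W^n,U^n,Z^n)$ is $\epsilon'$-typical, Hoeffding's inequality shows that the whole tuple is $\epsilon$-typical except with exponentially small probability.
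\item Suppose $\rho'>0$. Then $I(U;Z|W)>\gamma$, so $q\le1/2$ for large $n$. Condition on $(W^n,Z^n,B^n)$ and on the position of the first typical entry. Later entries keep their original law. Each earlier entry has that law conditioned on an event of probability $1-q\ge1/2$. Hence some wrong $l'$ passes the receiver's test with probability at most $2\cdot2^{n\rho'}2^{-n(I(U;B|W)-\gamma/2)}=2\cdot2^{-n\gamma/2}$.
\end{enumerate}
A union bound over the blocks proves the claim. From now on, fix codebooks for which $\Pr[\mathcal G^c]$ is exponentially small.

\emph{The eavesdropper's uncertainty:}
Let $\bE$ be the eavesdropper's observation over the frame, and put
\[
f(\varphi,\mathbf e)=\Pr[\Phi=\varphi,\ \bE=\mathbf e,\ \mathcal G].
\]
The value $\varphi$ determines the sequences $w^n$ and $u^n$ of every block $b\le N$. Given these and the block $e^n$ of $\mathbf e$, at most $2^{n(1+\epsilon)H(Z|W,U,E)}$ sequences $z^n$ are typical with them. Each such $z^n$ satisfies $P^n_{ZE|W}(z^n,e^n|w^n)\le2^{-n(1-\epsilon)H(Z,E|W)}$. Also, $J_b$ is uniform and independent of the earlier blocks, and
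\[
H(Z,E|W)-H(Z|W,U,E)=H(E|W)+I(U;Z|W,E).
\]
Conditioning on one block after another, we obtain
\begin{equation}\label{eq:point}
f(\varphi,\mathbf e)\le2^{-nN(R+H(E|W)+I(U;Z|W,E)-\gamma/2)} .
\end{equation}

On $\mathcal G$, each of the first $N$ blocks of $\bE$ is typical, which leaves at most $2^{n(H(E)+\gamma/2)}$ possibilities. It is also jointly typical with one of the at most $2^{nI(W;B)}$ input codewords of that block, which leaves at most $2^{n(I(W;B)+H(E|W)+\gamma/2)}$ possibilities. Let $\mu=\min\{I(W;E),I(W;B)\}$. Then $f(\cdot,\mathbf e)$ is nonzero for at most $|\mathcal E|^n2^{nN(H(E|W)+\mu+\gamma/2)}$ values of $\mathbf e$. By \eqref{eq:id}, $R+I(U;Z|W,E)-\mu=\kappa-3\gamma$. With \eqref{eq:point} and the choice of $N$, this gives
\begin{equation}\label{eq:guess}
g:=\sum_{\mathbf e}\max_\varphi f(\varphi,\mathbf e)\le|\mathcal E|^n2^{-nN(\kappa-4\gamma)}\le2^{-nN(\kappa-5\gamma)} .
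\end{equation}

\emph{Key extraction:}
We apply the privacy amplification argument of \cite{BBCM}. Let $\ell=nNR_2$, and first suppose $R_2>0$. Let $h$ map the values of $\Phi$ independently and uniformly into $\{0,1\}^\ell$. Bounding each expected absolute value by a standard deviation gives
\begin{align*}
\mathbb E_h\sum_{\mathbf e,k}\Big|\sum_\varphi f(\varphi,\mathbf e)\big(1\{h(\varphi)=k\}-2^{-\ell}\big)\Big|
&\le2^{\ell/2}\sum_{\mathbf e}\Big(\sum_\varphi f(\varphi,\mathbf e)^2\Big)^{1/2}\\
&\overset{(a)}{\le}(2^\ell g)^{1/2}\overset{(b)}{\le}2^{-nN\gamma/2}.
\end{align*}
Here $(a)$ uses $\sum_\varphi f^2\le(\max_\varphi f)\sum_\varphi f$ and the Cauchy--Schwarz inequality, and $(b)$ uses \eqref{eq:guess} and $R_2\le\kappa-6\gamma$. Fix an $h$ that meets this bound, and put $K=h(\Phi)$. Let $\pi$ be the uniform law on $\{0,1\}^\ell$. Adding the contribution of $\mathcal G^c$ yields
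\begin{equation}\label{eq:key}
\|P_{\bE K}-P_{\bE}\times\pi\|_1\le\eta:=2^{-nN\gamma/2}+2\Pr[\mathcal G^c].
\end{equation}
If $R_2=0$, then $K$ is empty and \eqref{eq:key} is trivial. In both cases $\eta$ is exponentially small in $n$. The key may depend on $J$; the next step does not require them to be independent.

\emph{Chaining:}
Use this code in frames $t=0,\dots,\tau$. In frame $0$, draw $J^{(0)}$ uniformly from private randomness. For $t\ge1$, set
\[
J^{(t)}=\big(M_1^{(t)},\ M_2^{(t)}\oplus K^{(t-1)}\big),
\]
where $M_1^{(t)}$ and $M_2^{(t)}$ are the next $nN(R-R_2)$ bits of $M_1$ and the next $\ell$ bits of $M_2$. Condition on any value of the entire message $M_2$. We claim that, with $P_{\bE}$ as in \eqref{eq:key},
\begin{equation}\label{eq:chain}
\big\|P_{\bE^{(0)}\cdots\bE^{(t)}K^{(t)}}-P_{\bE}^{\otimes(t+1)}\times\pi\big\|_1\le(t+1)\eta .
\end{equation}
For $t=0$ this is \eqref{eq:key}. For $t\ge1$, $M_1^{(t)}$ is uniform and independent of the earlier frames. So $(\bE^{(t)},K^{(t)})$ is generated from the past by a fixed channel with input $K^{(t-1)}$. This channel maps $\pi$ to $P_{\bE K}$, because a uniform key makes $J^{(t)}$ uniform. Applying it to \eqref{eq:chain} for $t-1$ shows that the law at time $t$ is within $t\eta$ of $P_{\bE}^{\otimes t}\times P_{\bE K}$. The triangle inequality and \eqref{eq:key} complete the induction.

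Put $\theta=(\tau+1)\eta$. By \eqref{eq:chain}, the law of the eavesdropper's entire observation is within $\theta$ of one fixed law, for every value of $M_2$ and hence also on average. Uniform continuity of entropy \cite[Lemma~2.7]{CKbook} gives, for large $n$,
\[
I\big(M_2;\bE^{(0)},\dots,\bE^{(\tau)}\big)\le2\theta\log\big(|\mathcal E|^{n(N+1)(\tau+1)}/\theta\big),
\]
which tends to zero as $n\to\infty$.

By \eqref{eq:chain}, the law of $J^{(t)}$ is within $t\eta$ of uniform. So $\mathcal G$ fails in frame $t$ with probability at most $(t+1)\eta$. When $\mathcal G$ holds in all frames, the receiver knows every $J^{(t)}$ and $K^{(t)}$, and thus $M$. On that event, the per-letter estimators have distortion at most $(1+\epsilon)\mathbb E[d_j^*(W)]$ in all but a fraction $1/(N+1)$ of the blocks. The message rates are $\frac{\tau N}{(\tau+1)(N+1)}(R-R_2,R_2)$, and $R-R_2>R_1$. Taking $\epsilon$ small, $N$ and $\tau$ large, and then $n$ large proves the lemma.
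\end{IEEEproof}

We now prove the achievability part of Theorem~\ref{thm:gap}. Let a tuple satisfy \eqref{eq:sum}--\eqref{eq:dist} with some $U$. Let $\mathcal P$ be the set of pairs $(w,c)$ with $I(Z;E|B,w,c)\le I(Z;B|E,w,c)$. Define $U'=(C,U)$ if $(W,C)\in\mathcal P$, and $U'=(C,\star)$ otherwise, where $\star$ is a fixed symbol. Since $C$ is a function of $(W,Z)$, the variable $U'$ is admissible in \eqref{eq:joint}. Since $C$ is also a function of $(W,B)$,
\begin{align}
I(U';Z|W,B)&=\sum_{\mathcal P}P_{WC}(w,c)I(U;Z|B,w,c)\le I(U;Z|W,B),\label{eq:m1}\\
I(U';E|W,B)&=\sum_{\mathcal P}P_{WC}(w,c)I(U;E|B,w,c)\le\sum_{\mathcal P}P_{WC}(w,c)I(Z;E|B,w,c),\label{eq:m2}
\end{align}
where the last step is data processing. The chain rule and data processing also give
\begin{align}
I(U';B|W,E)&=I(C,U;B|W,E)-\sum_{\mathcal P^c}P_{WC}(w,c)I(U;B|E,w,c)\nonumber\\
&\ge I(U;B|W,E)-\sum_{\mathcal P^c}P_{WC}(w,c)I(Z;B|E,w,c).\label{eq:m3}
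\end{align}
By \eqref{eq:m1}, $\sigma(U')\ge\sigma(U)$. By \eqref{eq:m2}, \eqref{eq:m3}, and the identity $[a-b]^+=a-\min\{a,b\}$,
\begin{align*}
\kappa(U')&=[I(W;B|E)-I(W;E|B)]^++I(U';B|W,E)-I(U';E|W,B)\\
&\ge I(W,U;B|E)-\Delta\ \ge\ R_2-\Delta .
\end{align*}
Lemma~\ref{lem:inner} applied to $U'$ shows that $(R_1,[R_2-\Delta]^+,D_1,D_2)\in\Reg$.

\subsection{Converse}
No assumption on the channel or the feedback is used here. Take a code as in Definition~\ref{def:ach} with $\delta\le1/2$. Fano's inequality and the secrecy constraint give
\begin{equation}\label{eq:fano}
R_1+R_2\le\tfrac1nI(M;B^n)+\delta',\qquad
R_2\le\tfrac1n\big[I(M_2;B^n)-I(M_2;E^n)\big]+\delta',
\end{equation}
where $\delta'$ depends only on $(\delta,R_1,R_2)$ and vanishes with $\delta$. Define
\[
F_i=(M,\Omega,Z^{i-1}),\qquad T_i=(E^{i-1},B_{i+1}^n),\qquad U_i=(F_i,T_i).
\]
The input $W_i$ is a function of $F_i$. Given everything before channel use $i$, the triple $(B_i,E_i,Z_i)$ has law $P_{BEZ|W}(\cdot|W_i)$. Given everything up to and including use $i$, the law of all later variables depends only on $F_{i+1}=(F_i,Z_i)$. This yields the Markov chains
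\begin{align}
&(U_i,Z_{i+1}^n)-(W_i,Z_i)-(B_i,E_i),\label{eq:mc1}\\
&F_i-W_i-Z_i,\qquad E^{i-1}-F_i-(Z_i,B_{i+1}^n).\label{eq:mc2}
\end{align}
Let $Q$ be uniform on $[1:n]$ and independent of everything else. Put $(W,B,E,Z)=(W_Q,B_Q,E_Q,Z_Q)$ and
\[
T=(Q,T_Q),\qquad V=(M_2,T),\qquad U=(Q,U_Q).
\]
By \eqref{eq:mc1}, the joint law has the form \eqref{eq:joint}. Moreover, $T$ is a function of $V$, and $V$ is a function of $U$.

\emph{Bound on $R_1+R_2$:}
Let $a_i=I(F_i;B_i^n)$, with $a_{n+1}=0$. Subtracting $I(F_i;B_{i+1}^n)$ from both $a_i$ and $a_{i+1}$ gives
\[
a_i-a_{i+1}=I(F_i;B_i|B_{i+1}^n)-I(Z_i;B_{i+1}^n|F_i).
\]
The first term is at most $I(U_i;B_i)$. For the second term, expand
\[
I(U_i;Z_i|W_i)=I(F_i;Z_i|W_i)+I(B_{i+1}^n;Z_i|F_i)+I(E^{i-1};Z_i|F_i,B_{i+1}^n).
\]
The first and last summands vanish by \eqref{eq:mc2}. Therefore
\begin{align}
\tfrac1nI(M;B^n)\le\tfrac1na_1&\le\frac1n\sum_{i=1}^n\big[I(U_i;B_i)-I(U_i;Z_i|W_i)\big]\nonumber\\
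&\overset{(a)}{\le}I(W,U;B)-I(U;Z|W)\overset{(b)}{=}\sigma(U),\label{eq:csum}
\end{align}
where $(a)$ uses $I(U;B|Q)\le I(W,U;B)$ and $I(Q;Z|W)=0$, and $(b)$ uses \eqref{eq:id}.

\emph{Bound on $R_2$:}
A second telescoping sum gives
\begin{align}
\tfrac1n\big[I(M_2;B^n)-I(M_2;E^n)\big]
&=\frac1n\sum_{i=1}^n\big[I(M_2;E^{i-1},B_i^n)-I(M_2;E^i,B_{i+1}^n)\big]\nonumber\\
&=\frac1n\sum_{i=1}^n\big[I(M_2;B_i|T_i)-I(M_2;E_i|T_i)\big]\nonumber\\
&=I(V;B|T)-I(V;E|T).\label{eq:csec}
\end{align}
This is at most $I(V;B|T,E)$, which is at most $I(W,U;B|E)$ because $(T,V)$ is a function of $U$.

\emph{Distortion:}
The estimates are computed from $(W^n,Z^n)$, which is a function of $(F_i,Z_i^n)$. By \eqref{eq:mc1}, $\widehat S_{j,i}-(W_i,Z_i)-S_{j,i}$ is a Markov chain. Hence $\mathbb E[d_j(S_{j,i},\widehat S_{j,i})]\ge\mathbb E[d_j^*(W_i)]$. Averaging over $i$ gives $D_j+\delta\ge\mathbb E[d_j^*(W)]$.

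\emph{Cardinality and limit:}
The bounds depend on $U$ only through $H(Z|W,U,B)$ and $H(B|W,U,E)$. Fix $w$. The contribution of a value $u$ to either entropy is a continuous function of $P_{Z|W=w,U=u}$. By the support lemma \cite[Lemma~15.4]{CKbook}, $|\mathcal Z|+1$ values of $u$ suffice to preserve $P_{Z|W=w}$ and the averages of these two functions. The same labels can be used for every $w$. The resulting pairs $(P_W,P_{U|WZ})$ form a compact set on which all bounds are continuous. Letting $\delta\to0$ along a convergent subsequence gives \eqref{eq:sum}--\eqref{eq:dist}. Compactness also shows that the union of these regions is closed, so it contains $\Reg$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:ln}}\label{app:ln}
\emph{Achievability:} Apply Lemma~\ref{lem:inner}, noting that $\kappa(U)\ge I(W,U;B)-I(W,U;E)$.

\emph{Converse:} Use the variables $T,V,U$ of Appendix~\ref{app:main}. Since they are nested, the chain rule gives
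\begin{align*}
I(W,U;B)-I(W,U;E)={}&\big[I(T;B)-I(T;E)\big]+\big[I(V;B|T)-I(V;E|T)\big]\\
&+\big[I(W,U;B|V)-I(W,U;E|V)\big].
\end{align*}
The first bracket is nonnegative by hypothesis. Given $V=v$, the law of $(B,E)$ given $(U,W,Z)$ is still $P_{BE|WZ}$. So the hypothesis applies for each $v$, with $(W,U)$ as the auxiliary variable, and the third bracket is nonnegative too. Thus \eqref{eq:csec} is at most the right side of \eqref{eq:ln}. The bound \eqref{eq:csum} and the distortion bounds hold with the same variables. The cardinality and limit arguments are unchanged, except that we preserve $H(B|W,U)-H(E|W,U)$ in place of $H(B|W,U,E)$. \hfill$\blacksquare$

\section{Proof of Lemmas~\ref{lem:ex} and~\ref{lem:bps}}\label{app:ex}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:ex}]
The channel is physically-degraded, and its feedback is one-sided by Remark~\ref{rem:class}. We evaluate Theorem~\ref{thm:main}. Let $p_a=\Pr[A=a,X=1]$. Then $I(W;B)=\frac12H_b(p)$ and $I(W;B|E)=\frac14H_b(p)$.

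Let $w_0=(1,1)$. For $w\ne w_0$ we have $I(U;B|E,w)\le I(Z;B|E,w)=0$, so a constant $U$ is optimal there. Given $W=w_0$, the observation $B$ is equivalent to $S_1$, and $Z=S_1\oplus\Xi$. The blocking is independent of $(U,Z,S_1)$. Hence
\begin{align}
I(W,U;B|E)&=\tfrac14H_b(p)+\tfrac{p_1}2I(U;S_1|w_0),\label{eq:e1}\\
I(U;Z|W,B)&\ge p_1\big[I(U;Z|w_0)-I(U;S_1|w_0)\big],\label{eq:e2}
\end{align}
with equality in \eqref{eq:e2} if $U$ is constant for $w\ne w_0$.

Given $w_0$, the bit $Z$ is fair, and the channel from $Z$ to $S_1$ is binary symmetric with crossover probability $\nu$. So $H(S_1|U,w_0)=H_b(\beta*\nu)$ for some $\beta\in[0,\frac12]$. Mrs.\ Gerber's lemma \cite[Section~2.1]{EK} states that $H(S_1|U,w_0)\ge H_b\big(H_b^{-1}(H(Z|U,w_0))*\nu\big)$. Thus $H(Z|U,w_0)\le H_b(\beta)$, with equality when $U$ is $Z$ plus independent $\mathrm{Bern}(\beta)$ noise. Substituting into \eqref{eq:e1} and \eqref{eq:e2} gives \eqref{eq:exsum} and \eqref{eq:exsec}.

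Finally, by \eqref{eq:cost}, the pair $(d_1^*,d_2^*)$ equals $(\frac12,\frac14)$ if $X=0$. It equals $(\nu,\frac14)$ if $(A,X)=(1,1)$, and $(\frac14+\frac\nu2,\nu)$ if $(A,X)=(2,1)$. Averaging gives \eqref{eq:exdist}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:bps}]
In our notation, \cite[Theorem~1]{BPS} ranges over laws
\[
P_{QV_0}\,P_{W|V_0}\,P_{BEZ|W}\,P_{V_1|V_0WZ}\,P_{T|V_1}.
\]
Put $r=I(V_1;W,Z|V_0,B)$ and $k=I(V_1;B|V_0,T)-I(V_1;E|V_0,T)$. By \cite[(13a), (14a), (14b)]{BPS}, every rate $R\ge0$ given by that theorem satisfies one of
\begin{align}
R&\le I(V_0;B)-I(V_0;E|Q)-I(V_0;T|Q,E)-\max\{I(Q;B),r\}+k,\label{eq:kg1}\\
R&\le\min\{k,\ I(V_0;B)-r\}.\label{eq:kg2}
\end{align}
For our channel, $I(V_0;E|Q)=\frac12[I(V_0;B)-I(Q;B)]$. A maximum of two numbers is at least their average, so \eqref{eq:kg1} implies
\begin{equation}\label{eq:kg}
R\le\tfrac12I(V_0;B)-\tfrac r2+k .
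\end{equation}
Condition \eqref{eq:kg2} also implies \eqref{eq:kg}, since it forces $r\le I(V_0;B)$.

Let $U=(V_0,V_1,T)$, which is admissible in \eqref{eq:joint}. We have
\[
\tfrac12I(V_0;B)=I(V_0;B|E),\qquad k\le I(V_1,T;B|V_0,E),\qquad r\ge I(V_1;Z|V_0,W,B)=I(U;Z|W,B).
\]
Inserting these into \eqref{eq:kg} and using \eqref{eq:e1} and \eqref{eq:e2}, we obtain
\begin{align*}
R&\le I(W,U;B|E)-\tfrac12I(U;Z|W,B)\\
&\le\tfrac14H_b(p)+\tfrac{p_1}2\big[2I(U;S_1|w_0)-I(U;Z|w_0)\big].
\end{align*}
The strong data processing inequality for the binary symmetric channel \cite{AG} gives $I(U;S_1|w_0)\le(1-2\nu)^2I(U;Z|w_0)$. For $\nu=1/6$ the factor is $4/9$, so the bracket is nonpositive and $R\le1/4$. Without feedback, the secrecy capacity of this degraded channel is $\max_{P_W}I(W;B|E)=1/4$ \cite{CK78}.
\end{IEEEproof}

\end{document}
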